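\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}

\begin{document}

\title{Which Upper Bounds Give Rational Forms\\ for Most Likely Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a matrix known only through upper bounds on the sums of its elements over a family of subsets, and perhaps through its total or its row sums. For a few families, such as rows with columns or rows with individual elements, Oikonomou showed that the most likely matrix, in the continuous approximation, is a piecewise rational function of the data. We determine all families with this property, when the bounds vary independently. If the total is given, they are exactly the independent products of non-crossing families and of families that live on a $2\times2$ table. We also give complete criteria when the row sums are given, and when nothing is given but the bounds. In the last case, every minimal cover of the matrix by bounded sets has to be a partition.

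For bounds on the margins of a $d$-dimensional matrix with all sides at least 4, allowing radicals gains nothing. Either the solution is piecewise rational, or for some integer data it has an element that cannot be expressed in radicals. A simple condition on the margins decides between the two.
\end{abstract}

\section{Introduction}

Consider a table of trips, traffic volumes, or counts that we cannot observe. What we know is that certain sums of its elements stay below given bounds: the capacity of an origin, of a destination, of a region, or of a single connection. Oikonomou \cite{Oik} showed that in several such situations the most likely matrix can be written down explicitly. He solved the cases of bounds on the rows, on the rows and columns, and on the rows and individual elements. Each solution has two steps. One first finds out which bounds are informative, and the elements are then rational functions of those bounds.

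These cases were offered as a beginning, and it is natural to ask which other families of bounds can be handled in the same way. Here we answer that question completely.

\paragraph{Most likely matrices and rational forms}
Let $\Omega$ be the set of $N\geqslant2$ cells of the matrix. Its shape is arbitrary, so the matrix may have any number of dimensions, and cells with fixed values may be left out. Write $x(A)=\sum_{\omega\in A}x_\omega$. For a family $\F$ of subsets of $\Omega$, the information is
\begin{equation}\label{eq:bounds}
 x\geqslant0,\qquad x(A)\leqslant u_A\quad\text{for all }A\in\F .
\end{equation}
As in \cite{Oik}, we use the Stirling approximation to the number of realizations of $x$. The \emph{most likely matrix} $\hat x$ is then the real matrix that maximizes
\begin{equation}\label{eq:G}
 G(x)=x(\Omega)\ln x(\Omega)-\sum_\omega x_\omega\ln x_\omega .
\end{equation}
There are three problems, according to what is known besides (\ref{eq:bounds}).
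\begin{enumerate}[I.]
\item The total $x(\Omega)=s$ is given.
\item The sums $x(R)=s_R$ are given for the blocks $R$ of a partition $\PP$ of $\Omega$, for instance the rows.
\item Nothing else is given, and $\F$ covers $\Omega$.
\end{enumerate}
Problem I is the case $\PP=\{\Omega\}$ of II, and in both $\hat x$ is the maximum entropy matrix. We call the data \emph{admissible} if some strictly positive matrix satisfies the constraints. Then $\hat x$ is unique and positive.

A problem has a \emph{rational form} if there is a finite list of rational maps of the data, with real coefficients, such that for all admissible data one of them is defined and equals $\hat x$. The list may be as long as we like, and nothing is assumed about how the right entry is selected. Every set has its own bound, and the bounds vary independently.

\paragraph{Summary and background}
In \S\ref{sec:total}, \S\ref{sec:rows} and \S\ref{sec:only} we find the families for which Problems I, II and III have rational forms. One consequence is that the combinations solved in \cite{Oik} are maximal, apart from nesting. Suppose that the total is given and the matrix has more than four cells. Then bounds on the rows and columns can be supplemented only by bounds on non-crossing groups of rows and non-crossing groups of columns. Bounds on all the elements can be supplemented only by a non-crossing family. In \S\ref{sec:margins} we treat bounds on the margins of a $d$-dimensional matrix. If all sides are at least 4, we show that there is a solution in radicals only when there is a rational one. The longer proofs are in the Appendix.

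Much is known about the corresponding question for \emph{equality} constraints, which asks when a log-linear model has a rational maximum likelihood estimator. Decomposable models do \cite{Hab}, and they are the only undirected graphical models that do \cite{GMS}. Huh \cite{Huh14} and Duarte, Marigliano and Sturmfels \cite{DMS} describe the shape of every rational estimator, but this does not list the systems of constraints that have one; see \cite{DDPS} for that problem. The results closest to ours concern given row and column sums. Coons and Sullivant \cite{CS} show that the solution is rational exactly when the free cells form a doubly chordal bipartite graph, and Clarke, Ho\c{s}ten, Kushnerchuk and Oldekop \cite{CHKO} find its algebraic degree under arbitrary non-zero prior weights.

For inequalities, piecewise linear solutions are known for nested and, more generally, polymatroid bounds \cite{Fuj}, and for two-sided bounds on the elements \cite{DGS}. So the existence of a formula for a nested family, or for independent ones, is not new. Our contribution is the converse, with its exceptional cases, for arbitrary families. We know of no earlier classification for inequalities. Our main tool is Huh's count of critical points by an Euler characteristic \cite{Huh13}, which is also the tool of \cite{CHKO}.

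\section{Total sum and bounds on arbitrary sums}\label{sec:total}

By the Kuhn--Tucker conditions (cf.\ \cite[\S A.1]{Oik}), a positive feasible $x$ solves Problem II if and only if
\begin{equation}\label{eq:kkt}
 x_\omega=\nu_R\prod_{A\ni\omega}\lambda_A\quad(\omega\in R),
 \qquad 0<\lambda_A\leqslant1,
\end{equation}
where $\lambda_A=1$ unless $A$ is \emph{tight}, i.e.\ $x(A)=u_A$. The same holds for Problem III with $x(\Omega)$ in place of $\nu_R$.

\subsection{Trees, squares, and products}

Put $\Pr(A)=|A|/N$. Independence of sets, or of partitions, means mutual independence with respect to $\Pr$. The sets $\emptyset$ and $\Omega$ play no role in Problem I and we ignore them. Two sets $A,B$ have four \emph{quadrants}, $A\cap B$, $A\cap B^c$, $A^c\cap B$ and $A^c\cap B^c$. They \emph{cross} if no quadrant is empty, and are \emph{compatible} otherwise. Compatible sets are never independent. The \emph{atoms} of a family are the classes of cells that lie in exactly the same members.

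\begin{itemize}
\item A \emph{tree} is a family of pairwise compatible sets. (The name refers to the representation in \cite{Bun}.)
\item A \emph{square} is a family with exactly four atoms in which any two crossing members are independent. We require it to contain a crossing pair $A,C$ and a member other than $A,C,A^c,C^c$. Up to complementation, that member is a quadrant of $A,C$ or the symmetric difference $A\triangle C$.
\item A \emph{product} is a family that can be divided into \emph{groups}, each a tree or a square, whose partitions into atoms are independent.
\end{itemize}
For example, the rows and the individual cells of a matrix form a tree, and the rows and columns form a product of two trees. The rows, columns, diagonals and cells of a $2\times2$ matrix form a square.

A \emph{parity triple} consists of two independent sets $A,C$ of probability $1/2$, together with $A\triangle C$ or its complement. The groups of a product are uniquely determined, being the classes connected by compatible pairs and parity triples.

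\begin{theorem}\label{th:I}
Problem I has a rational form if and only if $\F$ is a product.
\end{theorem}

We first derive the solution for a product. It rests on a simple fact.

\begin{lemma}\label{le:span}
In a tree or a square, the indicator of every atom is a linear combination of $1$ and the indicators of the members.
\end{lemma}

Indeed, if we complement the members of a tree that contain some fixed cell, any two members become nested or disjoint. Each atom is then a member, or $\Omega$, with some disjoint members removed. In a square, $1$, $1_A$, $1_C$ and the indicator of the third member are linearly independent functions on four atoms.

Now let $\G\subseteq\F$ consist of the sets that are tight at $\hat x$. A subfamily of a square is a tree, a square, or a product of two trees, so $\G$ is again a product. Let $a_\Gamma(\omega)$ be the atom of its group $\Gamma$ that contains $\omega$. By (\ref{eq:kkt}), $\hat x_\omega$ is a product of functions of the $a_\Gamma(\omega)$. Hence the groups remain independent under $\hat x/s$, and
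\begin{equation}\label{eq:sol}
 \hat x_\omega=\frac sN\prod_\Gamma\frac{\hat x(a_\Gamma(\omega))}{s\Pr(a_\Gamma(\omega))}.
\end{equation}
By Lemma \ref{le:span}, each numerator is a linear combination of $s$ and the $u_A$, $A\in\G$. This gives one rational map for each $\G$, and so a rational form. The solutions in \S4 and \S7.1 of \cite{Oik} are instances of (\ref{eq:sol}).

\subsection{The obstructions}

For $\G\subseteq\F$, the \emph{equality problem} is obtained by turning the bounds in $\G$ into equalities and dropping the others. Call $\G$ \emph{rational} if the solution of this problem is a single rational function of its data. Since any of the bounds can be made slack, a rational form makes every subfamily rational (Lemma \ref{le:sub}). This is very restrictive. Call a family a \emph{circuit} if it is not independent but all its proper subfamilies are.

\begin{lemma}\label{le:circuit}
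A rational circuit is a compatible pair or a parity triple. In particular, a rational crossing pair is independent.
\end{lemma}

\begin{lemma}\label{le:quadrant}
Let $A,C$ be independent, and let $B$ be a non-empty proper subset of one of their quadrants. Then $\{A,B,C\}$ is not rational.
\end{lemma}

These are the only obstructions. From them we deduce the following, which completes the proof of Theorem \ref{th:I}.

\begin{proposition}\label{prop:structure}
If every subfamily of $\F$ is rational, then $\F$ is a product.
\end{proposition}

\begin{example}
It is not enough to look at subfamilies of bounded size. Let $\Omega$ be the vectors of even weight in $\{0,1\}^k$, $k\geqslant4$, and let $A_i$ be those with $i$th coordinate 1. Any $k-1$ of these sets form a product. With all $k$ of them, Lemma \ref{le:count} and (\ref{eq:degree}) show that the Lagrange equations have $(k-3)2^{k-2}+1$ complex solutions.
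\end{example}

\subsection{Rows, columns, and individual elements}

\begin{corollary}\label{cor:matrix}
Let the total be given.
\begin{enumerate}[(i)]
\item Let $\F$ contain all rows and columns of an $n\times m$ matrix, where $n,m\geqslant2$ and $nm>4$. There is a rational form if and only if every member is a union of rows or a union of columns, and no two of the same kind cross.
\item Let $\F$ contain all individual cells. There is a rational form if and only if no two members cross or $N=4$.
\item Let $\Omega$ be the set of free cells of a matrix with some fixed elements, and $\F$ its rows and columns. There is a rational form if and only if one of the following holds: $\Omega$ is a full submatrix; every cell is alone in its row or in its column; $\Omega$ is the union of the row and the column of one of its cells; $N=4$.
\end{enumerate}
\end{corollary}

Part (iii) may be compared with \cite{CS}. With equalities, every doubly chordal pattern has a formula, for instance a triangular matrix. With bounds, one fixed element in a $3\times3$ matrix is already too many.

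\begin{example}
Take a $3\times3$ matrix with $s=9$, and bound the first row, the first column, and $x_{33}$ by 1. All three bounds are tight. If $\hat x_{11}=t$, the other elements of the first row and column equal $(1-t)/2$, and the three unconstrained elements equal $(6+t)/3$. By (\ref{eq:kkt}), $t(6+t)/3=(1-t)^2/4$, so $\hat x_{11}=\sqrt{228}-15$.
\end{example}

\section{Specified row sums and bounds on arbitrary sums}\label{sec:rows}

We turn to Problem II. Put $\Pr_R(A)=|A\cap R|/|R|$, and say that $A$ \emph{splits} the block $R$ if $0<\Pr_R(A)<1$. The notions of \S\ref{sec:total} apply inside $R$ to the sets that split it. Different members of $\F$ may now coincide inside $R$. The \emph{law} of a subfamily in $R$ is the joint distribution of its indicators under $\Pr_R$.

Suppose that these sets form a product in every block. Call a group with just two atoms a \emph{coin}. Having chosen one of the atoms, we give the coin a \emph{sign vector} $v\in\{0,1,-1\}^\F$. Here $v_A=1$ if $A\cap R$ is the chosen atom, $v_A=-1$ if it is the other atom, and $v_A=0$ if $A$ is not in the coin.

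\begin{theorem}\label{th:II}
Problem II has a rational form if and only if the sets that split each block form a product in that block, and the following three conditions hold.
\begin{enumerate}[(a)]
\item Each set has the same probability in all the blocks that it splits.
\item A group of one block that is not a coin is also a group, with the same law, of every block split by any of its members.
\item For $j=2,3$, the sign vectors of all the coins, restricted to any $j$ members of $\F$, take at most $j$ non-zero values up to sign.
\end{enumerate}
\end{theorem}

Condition (c) is used through the next lemma.

\begin{lemma}\label{le:signs}
If (c) holds, then for any $\G\subseteq\F$ the distinct non-zero restrictions of the sign vectors to $\G$, taken up to sign, are linearly independent.
\end{lemma}

To find the solution, let $\G$ again be the tight sets. In a block $R$ the matrix $\hat x/s_R$ arises from $\Pr_R$ by reweighting each group separately, according to (\ref{eq:kkt}). So we only need the reweighted law of each group.

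Let $\Gamma$ be a group that is not a coin. By (b), its reweighted law is the same in all the blocks in which it occurs. If $m_\Gamma$ is the sum of $s_R$ over those blocks, a set $A\in\Gamma\cap\G$ has reweighted probability
\[
 \frac1{m_\Gamma}\Bigl(u_A-\sum_{R\subseteq A}s_R\Bigr).
\]
Formula (\ref{eq:sol}), applied to $\Gamma\cap\G$ with total 1, gives the reweighted law as a polynomial in these numbers.

A coin whose sign vector vanishes on $\G$ is not reweighted. Choose the atoms of the other coins so that no two restrictions to $\G$ are opposite. By (a) and (\ref{eq:kkt}), all coins with restriction $v$ give their chosen atom the same reweighted probability $t_v$. Let $m_v$ be the sum of $s_R$ over their blocks. For the sets $A\in\G$ that belong to coins,
\[
 u_A=\sum_v v_A\,m_vt_v+(\text{a sum of some of the }s_R).
\]
By Lemma \ref{le:signs}, these equations determine each $m_vt_v$ as a linear function of the data. Thus $\hat x_\omega$ is a product of linear functions of the data, divided by sums of the $s_R$. This proves the ``if'' part of Theorem \ref{th:II}. The converse is proved in \S\ref{app:rows}.

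\begin{example}
Let the row sums of an $n\times m$ matrix be given, $n\geqslant2$, and bound all columns and all elements. If $m=2$, each row carries one coin, (a)--(c) hold, and there is a rational form. If $m\geqslant3$, the columns and the cells of the first row form a group of that row which is not a coin. The columns split the second row and those cells do not, so (b) fails.
\end{example}

\section{Bounds only}\label{sec:only}

In Problem III the total is itself unknown, and the first term of (\ref{eq:G}) matters. A subfamily is a \emph{minimal cover} if it covers $\Omega$ and none of its proper subfamilies does.

\begin{theorem}\label{th:III}
Problem III has a rational form if and only if every minimal cover $\PP\subseteq\F$ is a partition of $\Omega$, and $\F$ satisfies the conditions of Theorem \ref{th:II} with respect to each such $\PP$.
\end{theorem}

Sufficiency is immediate. Since $\hat x_\omega<\hat x(\Omega)$, (\ref{eq:kkt}) shows that every cell lies in a tight set. So the tight sets include a minimal cover $\PP$. As this is a partition, $\hat x$ solves Problem II with $s_R=u_R$.

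In \S3, \S5 and \S6.2 of \cite{Oik}, the solution is found by showing that the bounds on some partition are attained, which fixes the total. Theorem \ref{th:III} says that every rational form arises in this way.

\begin{example}
Neither of Problems I and III is easier than the other. The rows, columns and cells of a $2\times2$ matrix form a square, so I has a rational form. But the first row, the first column and the cell $(2,2)$ are a minimal cover that is not a partition. With these three bounds equal to 1 and the others large, $t=\hat x_{11}$ satisfies $t(3-t)=(1-t)^2$ in Problem III. So $t=(5-\sqrt{17})/4$.

Conversely, take two separate $n\times n$ matrices, $n\geqslant2$, with bounds on the rows and columns of each. Problem III has a rational form by Theorem \ref{th:margins} below. Problem I, with the combined total given, does not, since a row and a column of one matrix cross without being independent.
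\end{example}

\section{Bounds on the margins of $d$-dimensional matrices}\label{sec:margins}

In our numerical examples a square root was enough, so one may hope to get further by admitting radicals. For bounds on whole margins, this can help only when some side of the matrix is short.

Let $\Omega$ be an $n_1\times\dots\times n_d$ array, and $\Delta$ a non-empty collection of non-empty sets of indices. For each $S\in\Delta$ we bound every entry of the $S$-margin, that is, every sum obtained by fixing the indices in $S$. Say that a collection of index sets consists of \emph{disjoint chains} if it can be divided into chains under inclusion, with sets from different chains disjoint. Let $S_0$ be the intersection of all members of $\Delta$, and put $\Delta'=\{S\setminus S_0: S\in\Delta,\ S\neq S_0\}$.

\begin{theorem}\label{th:margins}
Problem I has a rational form if $\Delta$ consists of disjoint chains. Problem III has one if $\Delta'$ consists of disjoint chains.

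Suppose that the respective condition fails and that $n=\min_i n_i\geqslant4$. Then there are admissible integer data for which some element of $\hat x$ has degree at least $2^{n-1}-n+1\geqslant5$ over $\QQ$, with the full symmetric group as its Galois group. This element cannot be expressed in radicals.
\end{theorem}

For example, the margins $\{i,k\}$ and $\{j,k\}$ define a decomposable model, with a familiar rational solution under equalities. Under bounds and a given total they have no solution in radicals.

The proof reduces every bad $\Delta$ to the equation
\begin{equation}\label{eq:roots}
 \sqrt{1-u_1\eta}+\dots+\sqrt{1-u_m\eta}=\kappa+c\eta .
\end{equation}
For $\kappa=m-2$ this is the equation found in \cite[\S7.2]{Oik} for a partially fixed diagonal, whose root is approximated there.

\begin{proposition}\label{prop:galois}
Let $m\geqslant3$ and $\kappa\in\CC$, and let $\delta$ be the number of vectors in $\{1,-1\}^m$ whose sum is not $\kappa$. For $(u_1,\dots,u_m)$ outside a proper algebraic subset of $\CC^m$, a non-constant solution $\eta(c)$ of (\ref{eq:roots}) has degree $\delta$ over $\CC(c)$, and its Galois group is the symmetric group on $\delta$ letters.
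\end{proposition}

\section{Conclusion}

We have found all families of upper bounds on sums for which the most likely matrix is piecewise rational. Table \ref{tab:summary} shows what the criteria say about the usual ones. Whenever a rational form exists, it is assembled from linear equations and independence, as the gravity model is.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}\hline
\emph{Bounds on} & \emph{Total given} & \emph{Row sums given} & \emph{Bounds only}\\ \hline
Rows and elements & yes & yes & yes\\
Rows and columns & yes & yes & yes\\
Rows, columns and elements: & & &\\
\quad $2\times2$ & yes & yes & no\\
\quad $n\times2$, $n\geqslant3$ & no & yes & no\\
\quad $n\times m$, $n\geqslant2$, $m\geqslant3$ & no & no & no\\ \hline
\end{tabular}
\caption{\label{tab:summary}Existence of a rational form.}
\end{table}

The proofs of Theorems \ref{th:I} and \ref{th:II} do not use the uniformity of $\Pr$. So both theorems hold for the minimization of relative entropy from any positive prior, with independence and laws referring to that prior.

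There is still room for formulas that hold only for specially related bounds, such as submodular ones. We have also not classified the families solvable in radicals, except for the margins of \S\ref{sec:margins}.

\appendix
\section{Auxiliary results and proofs}

\subsection{Equality problems and their complex solutions}

Fix a partition $\PP$ and a subfamily $\G$ with $k$ members. The equality problem prescribes $x(R)=s_R$ for $R\in\PP$ and $x(A)=u_A$ for $A\in\G$. Its feasible data form a polyhedral cone $K$. It is standard that the solution is continuous on $K$ (cf.\ \cite[\S4.2]{Ful}). On the relative interior of $K$ it is analytic and has the form
\begin{equation}\label{eq:gibbs}
 x_\omega=\frac{s_R}{|R|}\,\frac{\lambda^\omega}{Z_R(\lambda)}\quad(\omega\in R),\qquad
 \lambda^\omega=\prod_{A\in\G,\ A\ni\omega}\lambda_A,\qquad
 Z_R(\lambda)=\frac1{|R|}\sum_{\omega\in R}\lambda^\omega ,
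\end{equation}
with $\lambda>0$. We call $\G$ rational, over $\PP$, if this solution is given by a rational map on the span of $K$. Complementing a member does not affect this property. The polynomial $Z_R$ encodes the law of $\G$ in $R$.

Let $\Lambda\subseteq\mathbb Z^k$ be generated by the differences between the membership vectors of cells in a common block. It has rank $k$ exactly when the indicators of $\G$ are linearly independent modulo those of the blocks. In that case we say that $\G$ has \emph{full rank}, and we write $\iota$ for the index of $\Lambda$.

\begin{lemma}\label{le:sub}
\begin{enumerate}[(i)]
\item If Problem II has a rational form, every subfamily is rational over $\PP$.
\item The same is true if Problem III has a rational form and $\PP\subseteq\F$ is a partition.
\item A rational subfamily stays rational when some of the blocks are discarded.
\end{enumerate}
\end{lemma}

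\begin{proof}
(i) Removing redundant equalities, we may assume that $\G$ has full rank. Then (\ref{eq:gibbs}) defines a local diffeomorphism $(s,\lambda)\mapsto(s,(x(A))_{A\in\G})$, because the derivative of the $x(A)$ with respect to $\ln\lambda$ is a positive definite sum of covariance matrices. Take all $\lambda_A<1$, put $u_A=x(A)$ for $A\in\G$, and let the other bounds exceed the total. This gives an open set of data on which $\hat x=x$, by (\ref{eq:kkt}). One of the finitely many rational maps must agree with $\hat x$ on a smaller open set. Fix the other bounds at a point of that set. By analyticity, the resulting rational map solves the equality problem throughout the interior of $K$.

(ii) The argument is the same, with $u_R=s_R$. We need in addition that the multipliers $s_R/(x(\Omega)\,|R|\,Z_R(\lambda))$ of the blocks be less than 1. Since $N\geqslant2$, this is so for $\lambda$ near $(1,\dots,1)$.

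(iii) This is the passage to a face used in \cite{CS}. The solution is continuous up to each facet of $K$, so it has no pole along the hyperplane of that facet. Its restriction to the facet is therefore rational. Repeating the argument we reach every face, including the one on which $s_R=0$ for the discarded blocks.
\end{proof}

Let $\chi$ be the topological Euler characteristic, which is additive on complex varieties, and put $\bar\chi(X)=(-1)^{\dim X}\chi(X)$. We use the following result \cite[Theorem 1]{Huh13}.

\begin{theorem}[Huh]\label{th:huh}
Let $X$ be a smooth irreducible closed subvariety of a torus $(\CC^*)^n$ with coordinates $f_1,\dots,f_n$. For general exponents $\alpha_i$, the function $\prod f_i^{\alpha_i}$ has exactly $\bar\chi(X)$ critical points on $X$. In particular, $\bar\chi(X)\geqslant0$.
\end{theorem}

We apply it to
\[
 X=\{\lambda\in(\CC^*)^k: Z_R(\lambda)\neq0\text{ for all }R\},
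\]
which the functions $\lambda_A$ and $Z_R$ embed as a closed subvariety of a torus.

\begin{lemma}\label{le:count}
Let $\G$ have full rank. For general complex data, exactly $\bar\chi(X)/\iota$ matrices of the form (\ref{eq:gibbs}) with $\lambda\in X$ satisfy the equalities. If $\G$ is rational, then $\bar\chi(X)=\iota$.
\end{lemma}

\begin{proof}
The equalities say that $\lambda$ is a critical point of $\prod\lambda_A^{u_A}\prod Z_R^{-s_R}$. So they have $\bar\chi(X)$ solutions $\lambda$. Two values of $\lambda$ give the same matrix exactly when their ratio is one of the $\iota$ characters of $\mathbb Z^k/\Lambda$. If $\G$ is rational, the formula that recovers $x$ from its sums is an identity between rational functions of $(s,\lambda)$. It therefore holds for complex values, and general data have only one matrix.
\end{proof}

\subsection{Proofs for \S\ref{sec:total}}

Here there is one block, and we write $Z$ for $Z_\Omega$. For a set $A$ put $p_A=\Pr(A)$ and $\ell_A=1-p_A+p_A\lambda_A$.

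\subsubsection*{Proof of Lemma \ref{le:circuit}}

Let $\G$ be a circuit with $k\geqslant2$ members. Expanding $\lambda^\omega=\prod_A\bigl(1+(\lambda_A-1)1_A(\omega)\bigr)$ and averaging gives
\begin{equation}\label{eq:Z}
 Z=\prod_A\ell_A+c\prod_A(\lambda_A-1),\qquad
 c=\Pr\Bigl(\bigcap_A A\Bigr)-\prod_A p_A\neq0 .
\end{equation}
Let $z$ be the number of the $2^k$ coefficients of $Z$ that vanish. We claim that
\begin{equation}\label{eq:degree}
 \bar\chi(X)=(k-2)2^{k-1}+2-z .
\end{equation}

For $j\geqslant1$ let $V_j\subset(\mathbb P^1)^j$ be a hypersurface $a_1\cdots a_j+c'b_1\cdots b_j=0$ with $c'\neq0$. Divide $(\mathbb P^1)^j$ into tori according to which of the homogeneous coordinates $a_i,b_i$ vanish. Then $V_j$ meets the open torus in a torus of dimension $j-1$. It contains the tori on which both some $a_i$ and some $b_l$ vanish, and it misses the others. Only points contribute to $\chi$, so $\chi(V_1)=1$, and $\chi(V_j)=2^j-2$ for $j\geqslant2$.

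In the coordinates $(\ell_A:\lambda_A-1)$, the equation $Z=0$ defines a $V_k$. Neither coordinate vanishes at $\lambda_A=0$ or $\lambda_A=\infty$. So giving $k-j$ of the variables these values leaves a $V_j$. Of the $2^k$ points where all the variables have these values, $z$ lie on $V_k$. By inclusion and exclusion, the zero set $V$ of $Z$ in $(\CC^*)^k$ has
\[
 \chi(V)=\sum_{j=1}^k\binom kj(-2)^{k-j}\chi(V_j)+(-1)^kz
 =(-1)^k\bigl(2^k-2-k2^{k-1}+z\bigr).
\]
Since $\chi(X)=-\chi(V)$, this proves (\ref{eq:degree}).

If $k=2$ and the sets cross, then $z=0$, $\iota=1$ and $\bar\chi(X)=2$, so $\G$ is not rational. Let $k\geqslant3$. The second term of (\ref{eq:Z}) contributes $|c|$ to all monomials whose degree has a certain parity. All of these therefore occur in $Z$, so $z\leqslant2^{k-1}$ and $\G$ has full rank. Moreover, $\iota=2$ if $z=2^{k-1}$, and $\iota=1$ otherwise. By (\ref{eq:degree}), $\bar\chi(X)=\iota$ forces $k=3$ and $z=4$. So $\G$ consists of $A$, $C$, and $A\triangle C$ or its complement. The third set is independent of both $A$ and $C$ only if $p_A=p_C=1/2$.\qed

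\subsubsection*{Proof of Lemma \ref{le:quadrant}}

We may assume that $B\subset A\cap C$. Then
\[
 Z=Z_0+p_B\lambda_A\lambda_B\lambda_C,\qquad Z_0=\ell_A\ell_C-p_B\lambda_A\lambda_C .
\]
The four coefficients of $Z_0$ are positive and have non-zero determinant. So $Z_0$ is a multiple of the polynomial of a dependent crossing pair. The zero set $V$ of $Z$ is the graph of a function on $\{Z_0\neq0\}\subset(\CC^*)^2$. Hence $\bar\chi(X)=\chi(V)=2$ by (\ref{eq:degree}), whereas $\iota=1$.\qed

\subsubsection*{Proof of Proposition \ref{prop:structure}}

We identify each member with its complement and discard repetitions. Crossing members are independent by Lemma \ref{le:circuit}. We also have:
\begin{equation}\label{eq:star}
 \text{a member compatible with two crossing members is one of their quadrants.}
\end{equation}
Indeed, let $B$ be compatible with $A$ and $C$. One side of $B$ (that is, $B$ or $B^c$) lies in a side of $A$, and one side of $B$ lies in a side of $C$. It is the same side of $B$ both times, as otherwise a side of $A$ and a side of $C$ would cover $\Omega$. Now Lemma \ref{le:quadrant} applies.

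For crossing members $A,C$, let $\Sigma$ consist of all members that are unions of their quadrants. If it has at least three members, it is a square, and we call it a \emph{full} square.

\paragraph{Step 1} \emph{A member $D$ outside a full square $\Sigma$ is independent of the partition into its atoms.}

Suppose not. Then $\{A,C,D\}$ contains a circuit. It is not a parity triple, because $D\notin\Sigma$. So $D$ is compatible with $A$, say, and by (\ref{eq:star}) it crosses $C$.

Assume first that $E=A\triangle C$ is in $\F$. By (\ref{eq:star}) for $A$ and $E$, the set $D$ crosses $E$. Also $\{C,E,D\}$ is not a parity triple. So this family contains no circuit, and is independent. But then $D$ is independent of $A=C\triangle E$, a contradiction.

Otherwise $\F$ contains a quadrant, which we may take to be $B=A\cap C$. We may assume that $D\subsetneq A$ or $D\subsetneq A^c$. Recall that both $A$ and $D$ are independent of $C$. If $D\subsetneq A$, the sets $B\cap D$, $B\setminus D$ and $D\setminus B$ have probabilities $p_Dp_C$, $(p_A-p_D)p_C$ and $p_D(1-p_C)$, and both $B$ and $D$ miss $A^c$. So $B$ and $D$ cross. They are not independent, since $p_C>p_B$, and this is a contradiction. If $D\subsetneq A^c$, then $B\subseteq D^c\cap C$, and Lemma \ref{le:quadrant} gives $B=D^c\cap C$. Then $p_A=1-p_D$, again a contradiction.

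\paragraph{Step 2} \emph{Different full squares have no common member.}

Suppose that $F\in\Sigma\cap\Sigma'$ and $\Sigma\neq\Sigma'$. Neither contains the other, since each is determined by any of its crossing pairs. By Step 1, a member compatible with a member of $\Sigma$ is itself in $\Sigma$. A quadrant in $\Sigma'$ would be compatible with all of $\Sigma'$, including $F$, and we would get $\Sigma'\subseteq\Sigma$. So $\Sigma'$ is a parity triple $\{F,D,D'\}$, with $D,D'\notin\Sigma$. Likewise $\Sigma=\{F,E,E'\}$, with $E,E'\notin\Sigma'$.

By Step 1, any three of $D,D',E,E'$ are independent. All four are not, as their indicators have a constant sum modulo 2. This is a circuit with four members, contrary to Lemma \ref{le:circuit}.

\paragraph{Step 3} \emph{The groups.}

On the members that lie in no full square, compatibility is transitive, by (\ref{eq:star}). Its classes are trees. Take these trees and the full squares as the groups. Every compatible pair and every parity triple lies within a group. So a family with at most one member from each group contains no circuit, and is independent. By Lemma \ref{le:span} and multilinearity, the partitions into atoms are independent too.\qed

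\subsubsection*{Proof of Corollary \ref{cor:matrix}}

Compatible sets belong to the same group. If $N=4$, crossing sets are automatically independent, and every family is a product. This gives (ii), because a single cell is compatible with every set.

For (i), the rows lie in one group and so do the columns. These groups differ, since a row crosses a column and $nm>4$. Their partitions refine the rows and the columns, and every atom of one meets every atom of the other. So the atoms are exactly the rows and the columns, and there is no room for a third group. The converse is clear.

For (iii), suppose first that no row crosses a column. Then the row and column of a cell that is alone in neither must cover $\Omega$. This gives the second and third cases, and in these $\F$ is a tree. Now let some row cross a column. If rows and columns are in the same group, it is a square whose atoms are the cells, so $N=4$. Otherwise every non-empty row meets every non-empty column, and $\Omega$ is a full submatrix.\qed

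\subsection{Proofs for \S\ref{sec:rows}}\label{app:rows}

\subsubsection*{Proof of Lemma \ref{le:signs}}

Let $W$ be the set of restrictions, one from each pair $\pm v$, and put $W_A=\{v\in W:v_A\neq0\}$. By (c) with $j=2$, any two of the sets $W_A$ are nested or disjoint. Vectors from different maximal sets have disjoint supports, so it suffices to treat one maximal $W_A$.

Change signs so that $v_A=1$ on $W_A$. By (c) with $j=2$, every other coordinate takes at most two values on $W_A$, and so divides it into at most two parts. By (c) with $j=3$, no two of these divisions cross. They form a tree on the set $W_A$, whose atoms are single vectors. By Lemma \ref{le:span}, the coordinates span all functions on $W_A$. This means that its vectors are linearly independent.\qed

\subsubsection*{Necessity in Theorem \ref{th:II}}

We assume only that every subfamily is rational over $\PP$. By Lemma \ref{le:sub}(iii) we may discard any blocks. Keeping a single block, we see from Proposition \ref{prop:structure} that the sets that split it form a product there.

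If a set splits two blocks with different probabilities, then for this set and these blocks $X$ is $\CC^*$ minus two points. So $\bar\chi(X)=2$ and $\iota=1$, contrary to Lemma \ref{le:count}. This proves (a). We can now write $p_A$ and $\ell_A$ without naming the block.

\paragraph{Step 1} \emph{If all groups of a subfamily $\G$, in the blocks that we keep, are coins, then their distinct sign vectors, up to sign, are linearly independent.}

Up to a monomial, $Z_R$ is a product of binomials $1-p+p\lambda^v$, one for each coin. The vectors $v$ generate $\Lambda$. Deleting redundant members of $\G$ is injective on their span, so we may assume full rank. Then $X$ is the complement in $(\CC^*)^k$ of translated subtori $H_v=\{\lambda^v=(p-1)/p\}$.

Suppose that there is a basis $v_1,\dots,v_k$ of sign vectors and a further one, $v$, which is then parallel to none of them. The complement $X_0$ of the $H_{v_i}$ is a covering of $(\CC^*\setminus\{\text{point}\})^k$. So $\bar\chi(X_0)=|\det(v_1,\dots,v_k)|\geqslant\iota$.

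Removing a smooth closed hypersurface $Y$ increases $\bar\chi$ by $\bar\chi(Y)$, which is non-negative by Theorem \ref{th:huh}. For $Y=H_v\cap X_0$ it is positive. To see this, choose $k-1$ of the $v_i$ that form a basis together with $v$. Removing their hypersurfaces from $H_v$ leaves a finite covering of $(\CC^*\setminus\{\text{point}\})^{k-1}$. The remaining $H_{v_i}$ meets $H_v$ transversally, so removing it does not decrease $\bar\chi$. Hence $\bar\chi(X)>\iota$, a contradiction.

In particular,
\begin{equation}\label{eq:mixed}
 \parbox{0.82\textwidth}{two sets that both split two blocks cannot be independent in one of them and equal or complementary in the other.}
\end{equation}

\paragraph{Step 2} Call a \emph{link} of $R$ either a pair with exactly three atoms in $R$, or a parity triple in $R$. \emph{A link of $R$ has the same law in every block $R'$ split by one of its members.}

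Keep only the link and these two blocks, and suppose that $Z_R\neq Z_{R'}$. Let $V,V'$ be the zero sets of these polynomials in the torus. Note that $Z_R$ has the form (\ref{eq:Z}).

Let the link be a pair $A,B$, where $A$ splits $R'$. Then $Z_{R'}$ is a monomial times $\ell_A$, or it has the form (\ref{eq:Z}) with a different constant, possibly zero. The trinomial $Z_R$ is irreducible and $\chi(V)=-1$. The set $V\cap V'$ is finite, and contains the point where $\ell_A=0$ and $\lambda_B=1$. Theorem \ref{th:huh}, applied to the complement of $V'$, gives $\chi(V')\leqslant0$. Therefore
\[
 \bar\chi(X)=-\chi(V)-\chi(V')+|V\cap V'|\geqslant2>1=\iota .
\]
This contradiction settles the case of pairs.

Let the link be a parity triple. Two of its members that split $R'$ cannot have three atoms there, by the case of pairs with $R$ and $R'$ exchanged. By (\ref{eq:mixed}) they cannot have two atoms. So they cross in $R'$, and are independent there. Thus $Z_{R'}$ is a monomial times one or two of the $\ell_A$, or it has the form (\ref{eq:Z}) with a different constant.

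In either case $V\cap V'$ is the union of the curves $\{\lambda_A=-1,\ \lambda_B=1\}$, where $A$ splits $R'$ and $B\neq A$. Each is a copy of $\CC^*$, no three pass through one point, and at least two meet. So $\chi(V\cap V')\leqslant-1$. Also $\chi(V)=2$ by (\ref{eq:degree}), and $\chi(V')\geqslant0$ by Theorem \ref{th:huh}. We reach the contradiction
\[
 \bar\chi(X)=\chi(V)+\chi(V')-\chi(V\cap V')\geqslant3>2\geqslant\iota .
\]

\paragraph{Step 3} \emph{Conditions (b) and (c).}

Let $\Gamma$ be a group of $R$ that is not a coin, and let one of its members split $R'$. Any two members of $\Gamma$ are joined by a chain of links. By Step 2, all members split $R'$, and they lie in one group of $R'$, which is not a coin. Exchanging $R$ and $R'$ shows that this group is $\Gamma$.

Next we show that every pair $A,B\in\Gamma$ has the same law in both blocks. By Step 2, (a) and (\ref{eq:mixed}), the only case to exclude is that $A$ and $B$ are equal in one block, say $R$, and complementary in the other. Take a link containing $A$. Replacing $A$ by $B$ gives a link with the same law in $R$, and hence with the same law in $R'$. So in $R'$ the law of the link is unchanged when $A$ is complemented. Then $A$ is independent of the rest of the link, which is impossible for a circuit.

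Finally, on $R$ the product of any two indicators from $\Gamma$ is a linear combination of 1 and the indicators from $\Gamma$. We can choose the combination so that it is valid on $R'$ as well. For a compatible pair, it expresses that a quadrant is empty. For a crossing pair, it expresses that a third member either completes a parity triple, which is a link, or is a quadrant, which can be read from the laws of pairs. By induction, all products of indicators have the same mean in $R$ and $R'$. This proves (b).

By (b), a set that belongs to a coin in one block does so in every block that it splits. On all other sets the sign vectors vanish. So (c) follows from Step 1.\qed

\subsection{Proofs for \S\ref{sec:only}}

Suppose that Problem III has a rational form. If $\PP\subseteq\F$ is a partition, Lemma \ref{le:sub}(ii) and \S\ref{app:rows} give the conditions of Theorem \ref{th:II}. It remains to show that a minimal cover $A_1,\dots,A_k$ is a partition.

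Give its members any bounds $u_1,\dots,u_k>0$, and let all other bounds exceed their sum. Each $A_i$ has a private cell, one that lies in no other $A_j$. Every cell lies in a tight set, so all the $A_i$ are tight. The Hessian of $G$ at $x$ is negative semi-definite with kernel spanned by $x$, so it is negative definite on the directions that preserve the sums $x(A_i)$. Thus $\hat x$ is analytic in $u>0$. As in Lemma \ref{le:sub}, it is a single rational function of $u$.

Suppose that some cell lies in two of the $A_i$. Choose such a cell for which $S=\{i:\omega\in A_i\}$ is minimal under inclusion, and let $r=|S|\geqslant2$. Let $t$ be the sum of $\hat x$ over the cells with this same $S$, and $y_i$ the sum over the private cells of $A_i$. By (\ref{eq:kkt}),
\[
 t\,\hat x(\Omega)^{r-1}=\gamma\prod_{i\in S}y_i
\]
for a constant $\gamma>0$.

Since $0\leqslant\hat x_\omega\leqslant u_j$ for $\omega\in A_j$, we may set $u_j=0$ in these rational functions, for one $j\notin S$ after another. Every cell of such an $A_j$ then gets the value 0. By the choice of $S$, only the cells counted in $t$ and in the $y_i$, $i\in S$, remain. So $y_i=u_i-t$, and $t$ is a rational function satisfying
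\[
 t\Bigl(\sum_{i\in S}u_i-(r-1)t\Bigr)^{r-1}-\gamma\prod_{i\in S}(u_i-t)=0,
 \qquad 0\leqslant t\leqslant\min_{i\in S}u_i .
\]
The coefficient of $t^r$ is the non-zero constant $(-1)^{r-1}\bigl((r-1)^{r-1}+\gamma\bigr)$. A rational function that is integral over a polynomial ring is a polynomial. As $t$ is homogeneous of degree 1, it is linear. The inequalities then force $t=0$, which does not satisfy the equation. This completes the proof of Theorem \ref{th:III}.\qed

\subsection{Proofs for \S\ref{sec:margins}}

\subsubsection*{Proof of Proposition \ref{prop:galois}}

We follow the classical argument for Morse functions \cite[\S4.4]{Ser}. For distinct non-zero $u_i$, the equations $y_i^2=1-u_i\eta$ define an irreducible curve of degree $2^m$ over the $\eta$-line. On its smooth projective model consider
\[
 c=\frac{y_1+\dots+y_m-\kappa}{\eta}.
\]
The $2^m$ conjugates of $\sum y_i$ over $\CC(\eta)$ are distinct, so the function field is $\CC(\eta,c)$. The function $c$ has $\delta$ simple poles over $\eta=0$ and no others. Hence $\eta$ has degree $\delta$ over $\CC(c)$. We show that for general $u$ the critical points of $c$ are simple and have distinct values. The monodromy group is then transitive and generated by transpositions, so it is the symmetric group.

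Over $\eta=\infty$, the derivative of $c$ in the local parameter $\eta^{-1/2}$ is $\sum\pm\sqrt{-u_i}$. At a point over $\eta=0$ that is not a pole, the derivative in $\eta$ is $-\frac18\sum\pm u_i^2$. Both are non-zero for general $u$. Where $y_i=0$, the derivative in the local parameter $y_i$ is $1/\eta\neq0$. At all remaining points, $\eta\,dy_i/d\eta=(y_i-1/y_i)/2$ gives
\[
 -2\eta^2\frac{dc}{d\eta}=F_1:=\sum_i\Bigl(y_i+\frac1{y_i}\Bigr)-2\kappa,\qquad
 2\eta\frac{dF_1}{d\eta}=F_2:=\sum_i\frac{(y_i^2-1)^2}{y_i^3}.
\]

Regard $F_1,F_2$ as Laurent polynomials in independent variables. Write $y_1F_1=y_1^2+gy_1+1$, with $g$ free of $y_1$. For general $y_3,\dots,y_m$, the discriminant $g^2-4$ has simple zeros in $y_2$, so $F_1$ is irreducible. It is invariant under $y_1\mapsto1/y_1$. If it divided $F_2$, it would therefore divide $(y_1^2-1)^2(y_1^{-3}-y_1^{-1})$, which is absurd. So $F_1=F_2=0$ has dimension at most $m-2$. The corresponding points $u=((1-y_i^2)/\eta)_i$ form a set of dimension at most $m-1$. For general $u$, then, all critical points are simple.

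Near such a $u$, the critical points and their values are analytic in $u$. The derivative of a critical value with respect to $u_i$ is $-1/(2y_i)$. If two critical values agreed identically, the two points would have the same $y_i$, hence the same $\eta$, and would coincide. So the values are distinct for general $u$.\qed

\subsubsection*{Proof of Theorem \ref{th:margins}}

\paragraph{The rational cases}
The entries of the margins in one chain form a tree, and disjoint chains give independent trees. So the statement on Problem I follows from Theorem \ref{th:I}.

For Problem III, cut the array into slices by fixing the indices in $S_0$. Every bounded set lies in one slice, and the tight sets cover each slice. Either the slice is itself a tight set, or the tight sets of a single chain cover it. Otherwise we could choose an uncovered atom for each chain, and these atoms would have a cell in common. The maximal tight sets of a chain are disjoint, so in both cases the total of the slice is a sum of bounds. Given these totals, $\hat x$ solves Problem I in each slice, and (\ref{eq:sol}) applies.

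\paragraph{Two small problems}
Put $m=n-1\geqslant3$. Given a rational $\kappa$, fix positive rationals $u_1,\dots,u_m$ for which Proposition \ref{prop:galois} holds. The Galois group over $\QQ(c)$ is then symmetric as well. By Hilbert's irreducibility theorem \cite[Ch.~3]{Ser}, every real interval contains a rational $c$ at which the degree and the group are preserved. In each of the following problems $\kappa$ is constant, $c$ ranges over an interval, and some element of $\hat x$ generates the same field as $\eta$. Rational data can be scaled to integers.

\medskip
(A) \emph{Rows, columns and elements of an $n_1\times n_2$ matrix.} For small $\eta>0$ put
\[
 L=\frac2{\sqrt\eta},\qquad a_i=\frac L2\bigl(1-\sqrt{1-u_i\eta}\bigr)\quad(1\leqslant i\leqslant m),\qquad
 a_0=L-\sum_{i=1}^ma_i,\qquad u_0=a_0L .
\]
Then $a_i(L-a_i)=u_i$, and (\ref{eq:roots}) holds with $\kappa=m-2$ and $c=u_0/2$. So $\delta=2^m-m$.

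Let $\alpha_i=\beta_i=a_i$ for $i\leqslant m$. Let the remaining $\alpha_i$ equal $a_0/(n_1-m)$, and the remaining $\beta_j$ equal $a_0/(n_2-m)$. Put $x_{ij}=\alpha_i\beta_j$, except that $x_{ii}=\varepsilon$ for $i\leqslant m$, where $\varepsilon$ is a positive rational less than every $a_i^2$. Bound these $m$ elements by $\varepsilon$, bound the rows and columns by their sums in $x$, and make the other bounds large. The row and column bounds are $u_i+\varepsilon$, $u_0/(n_1-m)$ and $u_0/(n_2-m)$, which are rational if $c$ is.

For small $\eta$, the largest of the products $\alpha_i\beta_j$ is the element
\[
 x_{n_1n_2}=\frac{u_0^2\eta}{4(n_1-m)(n_2-m)}<x(\Omega).
\]
So $x$ has the form (\ref{eq:kkt}) for Problem III, with all multipliers at most 1. It solves Problem III, and hence also Problem I with its own total.

\medskip
(B) \emph{The margins $\{i,k\}$ and $\{j,k\}$ of an $n_1\times n_2\times n_3$ matrix, with the total given or bounded by $s$.} In each slice $k\leqslant m$, bound the first row and the first column by $u_k$. Make the other bounds large. Give all cells outside these rows and columns a common value $\nu>\max u_k$, and put $\theta=(n_1-1)(n_2-1)\nu$. These cells sum to $\gamma\theta$, for a rational constant $\gamma\geqslant m$. Give the corner cell of slice $k$ the value
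\[
 t_k=u_k+\frac\theta2-\frac12\sqrt{\theta^2+4u_k\theta},
\]
so that $0<t_k<u_k$ and $(u_k-t_k)^2=\theta t_k$. Spread $u_k-t_k$ evenly over the rest of the first row, and likewise over the rest of the first column.

This matrix satisfies (\ref{eq:kkt}), in either version, with total $s=\sum(2u_k-t_k)+\gamma\theta$. The last equation is (\ref{eq:roots}) with
\[
 \eta=-4/\theta,\qquad \kappa=m-2\gamma\leqslant-m,\qquad c=\tfrac12\Bigl(\sum u_k-s\Bigr).
\]
So $\delta\geqslant2^m-1$.

\paragraph{Reduction to the small problems}
Suppose that for some set $J$ of indices, the intersections $S\cap J$, $S\in\Delta$, include the margins of (A) or (B). An empty intersection supplies a bound on the total. For each margin needed, choose one such $S$ and divide the bounds of the small problem evenly among the corresponding entries of the $S$-margin. Give all other bounds one large value.

By uniqueness, $\hat x$ does not depend on the indices outside $J$. On such matrices the constraints are those of the small problem, and $G$ differs from its value there by a non-negative multiple of the total. The solutions of (A) and (B) have the largest feasible total. So $\hat x$ is the solution of the small problem, spread evenly.

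It remains to find $J$. A collection that does not consist of disjoint chains has either a member $U$ containing two disjoint members $S,T$, or two members $S,T$ that intersect without being nested. Apply this to $\Delta$ in Problem I, and to $\Delta'$ in Problem III.

In the first case take $i\in S$, $j\in T$ and $J=\{i,j\}$, which gives (A). In the second take $i\in S\setminus T$, $j\in T\setminus S$ and $k\in S\cap T$. In Problem I, $J=\{i,j,k\}$ gives (B). In Problem III we have $k\notin S_0$, so some $U\in\Delta$ omits $k$. If $U$ also omits $i$ and $j$, it bounds the total and we again get (B). If $i\in U$, say, then $S,T,U$ meet $J=\{i,k\}$ in $\{i,k\}$, $\{k\}$ and $\{i\}$, which gives (A).\qed

\end{document}
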